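# The Exact Worth of a Future Clock in Safe Generalized Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized timed automata (GTA) combine the usual history clocks with future clocks, which predict a point in time. Akshay, Gastin, Govind and Srivathsan used future clocks to obtain a concise translation of Metric Interval Temporal Logic (MITL), and solved the liveness problem for the safe subclass of GTA. We ask how much future clocks can save. We work over non-Zeno infinite words, without silent transitions.

For the number of clocks, we give a complete answer. All safe GTA with $h$ history and $f$ future clocks can be turned into equivalent safe GTA with $h'$ history and $f'$ future clocks if and only if $h'+2f'\ge h+2f$, and either $2h'+f'\ge 2h+f$ or $h'+f'\ge h+2f$. In particular, safe GTA translate into classical timed automata, and the worst case needs exactly $h+2f$ clocks. Removing diagonal constraints, which costs no clocks in timed automata, costs exactly $\min(h,f)$ extra clocks in the worst case. MITL formulae with one-sided intervals witness these lower bounds.

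We also show a limit of the liveness result: safety cannot be replaced by finiteness of the zone graph. Liveness is undecidable for unsafe GTA with four future clocks whose zone graph contains a single zone.

## 1 Introduction

Translations from MITL to automata are compared by two quantities: the number of clocks and the number of locations. In the pointwise semantics, a series of constructions [12, 3, 1, 16, 10] has sought to make these translations smaller and simpler. The construction of Akshay, Gastin, Govind and Srivathsan [3] does so by changing the target model. It produces safe *generalized timed automata* [2], whose *future clocks* start at a guessed negative value and rise to zero. For the until modality, it uses exponentially fewer locations than MightyL [12] and about as many clocks. It comes with a zone-based liveness algorithm, and the approach has since been implemented [1]. How far can it be taken?

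Consider three events $a,b,c$, in this order. Suppose that $c$ must come at least two time units after $a$, and at most one unit after $b$. A timed automaton starts one clock at $a$ and another at $b$. A GTA predicts the time of $c$ and checks both requirements against this single prediction. So one future clock can do the work of two history clocks. It might seem able to do more, since a prediction may be tested arbitrarily often, compared with other clocks, and abandoned before it expires.

History clocks have an advantage of their own. Safety lets them be compared freely with future clocks, whereas it restricts comparisons between two future clocks. We determine the exchange rate in both directions. Our results are as follows.

- **The exchange law (Theorem 11).** All safe GTA with $h$ history and $f$ future clocks have equivalent safe GTA with $h'$ history and $f'$ future clocks if and only if
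$$h'+2f'\ge h+2f \qquad\text{and}\qquad \big(\,2h'+f'\ge 2h+f\ \text{ or }\ h'+f'\ge h+2f\,\big).$$
Hence no translation into safe GTA, from any logic, can save more than half of the clocks of an optimal timed automaton. Some MITL formulae attain this saving. The law also gives the worst-case price of removing diagonal constraints, namely $\min(h,f)$ clocks.

- **Locations (Propositions 4 and 13).** With $n$ clocks and constants up to $M\ge2$, our translation to timed automata multiplies the number of locations by $(nM)^{O(n)}$. This is optimal up to the constant in the exponent, however many clocks the timed automaton has. The lower bound uses simultaneous events and an alphabet of size $O(n^2M)$.

- **Liveness without safety (Theorem 14).** Zone enumeration decides reachability for any GTA on which it terminates [2]. The liveness result of [3] has no such extension, even with four future clocks and a single zone.

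Event-clock automata, with or without diagonal constraints, were known to translate into timed automata, using a number of clocks that grows with the number of atomic constraints [5, 11]. Decidable classes of automata with non-deterministic clock updates were translated using silent transitions [9]. The question of translating safe GTA was raised when the model was introduced [2]. We know of no earlier answer, and of no earlier exact trade-off between the two kinds of clocks. For timed automata, the hierarchy in the number of clocks is strict [15], and diagonal constraints can be removed without new clocks [7].

We borrow several techniques. Storing clock differences in locations comes from [7]. Describing the timing constraints of a path in monadic second-order logic is in the spirit of [4]. Our clock lower bounds use automorphisms of the time line, as in [8, 14].

**Organization of the paper.** Section 2 fixes the model and a normal form. Section 3 gives the conversions between the two kinds of clocks, and Section 4 proves them optimal. Section 5 treats liveness.

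## 2 Preliminaries

**GTA syntax.** The set $X$ of clocks is divided into *history* and *future* clocks. An atomic constraint has the form $x-y\lhd c$, where $x,y\in X\cup\{0\}$, ${\lhd}\in\{<,\le\}$ and $c\in\mathbb Z\cup\{\pm\infty\}$. It is *diagonal* if $x$ and $y$ are both clocks. A *guard* is a conjunction of atomic constraints.

A *program* is a finite sequence of guards, *changes* $[x]$, and *renamings*, which permute clocks of the same kind. A GTA has finitely many locations, some of them accepting. It has finitely many transitions, each carrying a letter and a program, and finitely many initial pairs of a location and a guard. It has *type* $(h,f)$ if it has at most $h$ history and at most $f$ future clocks.

**GTA semantics.** History clocks range over $[0,+\infty]$ and future clocks over $[-\infty,0]$. A delay increases all clocks equally, and is allowed as long as no future clock exceeds $0$. The change $[x]$ *resets* a history clock to $0$, and *releases* a future clock to any value in its range. About arithmetic with infinities [2], we need only one fact: the truth of a constraint involving an infinite clock or constant depends only on which clocks are infinite.

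Runs start at time $0$, and simultaneous transitions are allowed. The language $L(\mathcal A)$ consists of the non-Zeno infinite timed words having a run that visits accepting locations infinitely often. Two automata are *equivalent* if their languages coincide. *Liveness* asks whether $L(\mathcal A)\neq\emptyset$.

Throughout, initial guards set each history clock to $0$ or to $+\infty$. A *timed automaton* has no future clocks, diagonal constraints or renamings. Its clocks start at $0$, and its programs consist of a guard followed by resets.

**Definition 1 (Safe GTA [2, 3]).** Let $X_D$ consist of the future clocks that some guard compares with another future clock. A GTA is *safe* if its renamings preserve $X_D$, and a clock of $X_D$ is released only after being tested for $0$ or $-\infty$.

**Dates and classes.** At time $\tau$, the *date* of a clock with finite value $v$ is $\tau-v$. We say that the clock *holds* this date. Dates do not change during delays. The constant $0$ has the current time as its date, so $x-y\lhd c$ means $\mathrm{date}(y)-\mathrm{date}(x)\lhd c$.

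The *$K$-class* of a real number records how it compares with each integer in $[-K,K]$. The *$K$-table* of $r$ real numbers lists the $K$-classes of their differences. For $K\ge2$ there are $(rK)^{O(r)}$ tables. Indeed, a table is determined by the order of the fractional parts, the order of the integer parts, and the consecutive differences of the latter, capped at $K+2$.

We write $n\ge 1$ for the number of clocks, and $M\ge2$ for a bound on the absolute values of the finite constants.

**A normal form.** We view initialization as a transition at time $0$ that reads no letter. It resets the finite history clocks, releases all future clocks, and tests the initial guard. The automata we construct never compare two future clocks. For them, such a transition constrains each clock separately, and can be turned back into an initial guard.

Call a GTA *plain* if:

- it has no renamings and never compares two future clocks;
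- each release is followed by a test declaring the new value finite or infinite;
- all other guards, apart from the initialization of history clocks, involve only finite clocks and finite constants.

**Lemma 2.** *Every safe GTA is equivalent to a plain GTA with the same clocks, the same bound $M$, and $(nM)^{O(n)}$ times as many locations. The construction preserves the absence of diagonal constraints.*

*Proof.* Remove renamings by storing the current permutation in the location, as in [3]. Declare at each release whether the value is finite, and store the set of infinite clocks. Constraints involving infinities can then be evaluated from the location.

Next, store a guessed $M$-table of the finite clocks of $X_D$, and use it to evaluate guards between them. The entries involving a clock are guessed when it is released. Just before a finite $y\in X_D$ is released, safety gives $y=0$. At that point, verify each entry for $x-y$ by a non-diagonal test on $x$. Time cannot pass the date of a future clock, so in a non-Zeno run every finite future clock is eventually released. Hence every guess is verified. ∎

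**The constraints of a path.** Consider an infinite initial path of a plain GTA. Split it into *steps*, each an atomic constraint or a single change. We may assume that every transition has a step. Let $\tau_s$ denote the time of step $s$.

A step that resets a history clock is an *anchor*. A release to a finite value starts a *prediction* $P$, whose date we denote by $T_P$. The *lifetime* of an anchor or prediction runs from its step to the next change of the same clock, both included. It is *alive* during its lifetime. The path is *fair* if every prediction has a finite lifetime.

A guard without future clocks gives an inequality between two time stamps, which we call a *direct constraint*. A guard on a prediction $P$ gives a *lower bound* $\tau_s+c\lhd T_P$ or an *upper bound* $T_P\lhd\tau_s+c$, with $|c|\le M$. Here $s$ is either in the lifetime of $P$, or an earlier anchor that is alive when $P$ starts. We add the lower bound $\tau_s\le T_P$ for every $s$ in the lifetime of $P$.

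The *constraints of the path* are its direct constraints, together with the following inequalities: each lower bound of a prediction is below each of its upper bounds, strictly if either bound is strict.

**Lemma 3.** *A plain GTA accepts a non-Zeno word if and only if the word satisfies the constraints of some fair accepting path that reads its letters.*

*Proof.* The path of a non-Zeno run is fair, as observed above, and the run satisfies its constraints. Conversely, in a fair path each unknown $T_P$ has finitely many bounds, and they involve no other unknown. They have a common solution exactly when each lower bound is compatible with each upper bound. Choosing a solution for every $P$ gives a run. ∎

## 3 Exchanging Clocks

**Overview of the constructions.** A future clock is easy to remove, because only its best lower bound and its best upper bound matter. A history clock that occurs in no diagonal constraint is also easy to remove. The difficult case is a history clock that is compared with predictions. Its replacement will consist of future clocks, for which these comparisons are unsafe.

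### 3.1 Replacing a future clock

**Proposition 4.** *Let $0\le g\le f$. Every safe GTA of type $(h,f)$ is equivalent to a safe GTA of type $(h+2g,f-g)$ with $(nM)^{O(n)}$ times as many locations. The result is diagonal-free if the given GTA is. For $g=f$, it is a timed automaton.*

*Proof.* Make the GTA plain and select $g$ future clocks. We first describe the new automaton using $r=h+2g$ registers, each undefined or holding a time stamp.

One register holds the date of each history clock. Each selected clock gets two registers, for the time stamps of the best lower and upper bounds seen so far on its current prediction. The offsets and strictness of these bounds are stored in the location.

A release to a finite value initializes the lower bound to the current time and erases the upper bound. At the start of each later transition, the current time is offered as a lower bound. Each guard on the clock also offers a bound. The automaton keeps the tighter of the old and offered bounds, preferring the strict one in a tie. It blocks if the two stored bounds become incompatible.

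We also require that each selected clock is infinitely often released or infinite. These $g$ conditions are merged with the original acceptance condition by the usual counter. The argument of Lemma 3, applied to the selected clocks, shows that the language is preserved.

It remains to implement the registers by $r$ history clocks. All operations either copy a register or the current time, or compare two of these with an offset of at most $2M$. The location stores the $2M$-table of the $r$ clocks and a map from the defined registers to clocks. Each transition first tests the $2M$-class of every one of these clocks. This decides all the comparisons that the transition needs.

A guard between a remaining future clock and a register uses the clock assigned to that register. If the register has just received the current time, it uses the constant $0$ instead.

If some register ends the transition with this new time stamp, then at most $r-1$ clocks are still needed for old values. Reset a free clock and update the map. The new entries of the table are given by the classes just tested. All the stored information has $(nM)^{O(n)}$ possible values. ∎

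The restriction to non-Zeno words is needed here. A future clock with initial guard $x>-1$ that is never released admits the time sequence $(1-2^{-i})/2$, $i\ge1$, but not the sequence $1-2^{-i}$. No timed automaton separates the two, since all the elapsed times that it can test lie in $(0,1)$.

### 3.2 Replacing a history clock

**Lemma 5.** *In a plain GTA, a history clock $y$ that occurs in no diagonal constraint can be replaced by one future clock $x$, without adding diagonal constraints. The simulation can also copy another finite history clock $y'$ into $y$, using a guard between $x$ and $y'$.*

*Proof.* Let $K\ge1$ bound the constants compared with $y$. While $y$ is infinite, keep $x=-\infty$. Otherwise the location records one of two modes. In mode *exact*, $x=y-2K$, and guards on $y$ are shifted accordingly. In mode *large*, $y>K$ and $x=-\infty$, and guards on $y$ have known truth values.

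A reset becomes $[x];\,x=-2K$. A copy either tests $y'>K$ and enters mode large, or executes $[x];\,y'-x=2K$.

At the end of a transition in mode exact, the automaton has three options:

1. Test that $y>K$, and enter mode large.
2. Release $x$ to a finite value below $-K$. The next transition must begin by testing $x=0$, and then enters mode large.
3. Stay in mode exact.

Each option preserves the meaning of the modes. To follow a given run, use the first option if $y>K$. Otherwise use the second if the next delay exceeds $K$, and the third if it does not. In the last case $y\le2K$ after the delay, so $x$ does not block it. ∎

Now fix a plain GTA of type $(h+1,f)$ and a history clock $y$ to be removed. The other history clocks, and their anchors, are called *kept*. We will discard $y$ and all the predictions. The constraints of a path will instead be derived, by transitivity, from comparisons that are safe.

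A *timer* for a path is a pair $(I,e)$, where $I$ is an interval of at least two steps. Its *centre* $e$ is either a step of $I$, or a kept anchor alive at the first step of $I$. A *schedule* is a family of timers such that any two consecutive steps lie together in at most $f+2$ of the intervals.

A schedule *observes* a pair of steps $\{s,s'\}$ in the following cases:

- **(O1)** $s=s'$, or $s$ is a kept anchor alive at $s'$;
- **(O2)** there is a timer $(I,s)$ with $s'\in I$;
- **(O3)** there is a timer $(I,s)$, and $s'$ is a kept anchor alive at a step of $I$ before $s$.

A *term* is an expression $\tau_s+c$, with $c$ an integer and $|c|\le3M$. Given a timed word, an inequality between terms is *settled* if its smaller side is joined to its larger side by a finite non-decreasing chain of terms, in which the steps of any two consecutive terms form an observed pair.

**Lemma 6.** *If a word satisfies the constraints of a fair path, then some schedule settles all of them.*

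*Proof.* For each prediction $P$, choose a lower bound $\tau_{e(P)}+c(P)$ of greatest value in the given word. This term lies above all lower bounds of $P$ and below all its upper bounds. So it suffices to settle the direct constraints, and the inequality between this term and each bound of $P$.

Call $P$ *fresh* if $e(P)$ is in its lifetime. In this case, create a timer with that lifetime as its interval and $e(P)$ as its centre. It settles the inequalities for all bounds whose step is in the lifetime. If $P$ is not fresh, then $e(P)$ is an anchor alive when $P$ starts, and we say that $P$ is *attached* to it.

*Demands.* For an anchor $a$, let $d$ be the last step of its lifetime. Let $z\ge d$ be the last step at which $a$, or a prediction attached to $a$, is alive. Both are $\infty$ if the clock is never reset again.

Each remaining inequality with two different steps compares $\tau_a+c$ with $\tau_s+c'$, where $a$ is an anchor, $s>a$, and $|c|,|c'|\le M$. We call it a *demand* of $a$, *due* at $s$. There are three sources of demands:

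1. A direct constraint, or an inequality between two anchors that are both alive when an attached prediction starts. Here $s\le d$.
2. A prediction attached to $a$, with $s$ in its lifetime. Here $s\le z$.
3. A fresh prediction $P$ that starts while $a$ is alive, with $s=e(P)$.

Therefore:

> **(∗)** If a demand of $a$ is due at $s>z$, then the timer of a fresh prediction has centre $s$ and starts between $a$ and $d$.

The *value* of the demand is $\tau_s+c'-c$. A demand says either that its value is below $\tau_a$, or that it is above $\tau_a$. This divides the demands of $a$ into two *sides*. Our chains will consist of $\tau_a$ and values of its demands. Adding $c$ turns such a chain into a chain of terms.

*Kept anchors.* Suppose that $a$ is kept. Demands due by $d$ are settled by (O1). Those due after $z$ are settled by (O3) and (∗). If $d<z$, add the timer $([d,z],a)$, which settles the others.

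*Anchors of $y$.* On each side that has demands due after $d$, choose among these one whose value is closest to $\tau_a$. There are only finitely many candidates. Call the chosen demand the *leader* of its side, and call it *late* if it is due after $z$.

Suppose that a leader is due at $s^*$, that another demand on its side is due at $s>d$, and that $\max(s,s^*)>z$. By (∗), a timer centred at the later of these two steps contains the earlier one. So $\{s,s^*\}$ is observed. The value of the leader lies between $\tau_a$ and the value of the other demand. Hence:

> **(∗∗)** In this situation, settling the leader also settles the other demand.

We distinguish two cases.

*At most one leader is late.* Add the timer $([a,z],a)$, which settles all demands due by $z$. If there is a late leader, extend its timer from (∗) back to $a$, which settles that leader. All leaders are now settled. By (∗∗), so are all demands due after $z$.

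*Both leaders are late.* Treat each side separately, and put $s_0=a$. Given $s_i\le d$, choose a demand closest to $\tau_a$ among those on this side that are due after $s_i$. Prefer the leader in a tie. Let $s_{i+1}$ be the due step of the chosen demand and $v_{i+1}$ its value. The process ends by choosing the leader, say at index $k$. The sequence $\tau_a,v_1,\dots,v_k$ is monotone, because the set of candidates shrinks.

Add the timers $([s_{i-1},s_i],s_i)$ for $1\le i<k$. Extend the timer of the leader back to $s_{k-1}$ if it does not already contain that step. A demand due in $(s_{i-1},s_i]$, with value $v$, is settled by the monotone chain
$$v,\ v_i,\ v_{i-1},\ \dots,\ v_1,\ \tau_a,$$
whose links are all observed by (O2). Demands due after $s_k$ are settled by (∗∗).

*Counting the timers.* Fix two consecutive steps. At most $f$ predictions, and at most one anchor of $y$, are alive at both. Charge the unextended timer of a fresh prediction to that prediction. Charge the part $[d,z]$ of a timer added for an anchor to a live prediction attached to that anchor. Each prediction is charged at most once.

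All other timers and extensions were added for an anchor of $y$, and lie within its lifetime. In both cases above, at most two of them contain our two steps. The total is at most $f+2$. ∎

**Proposition 7.** *Every safe GTA of type $(h+1,f)$ is equivalent to a safe GTA of type $(h,f+2)$.*

*Proof.* Make the given GTA plain. The new automaton guesses a path and a schedule while reading the word, and resets the kept clocks as the path prescribes.

Each running timer uses one of $f+2$ future clocks, and idle clocks have value $-\infty$. Before its centre, a timer is a prediction, which is tested for $0$ at the centre. From the centre on, it simulates a history clock by Lemma 5, with $K=6M$. A timer centred at an earlier kept anchor starts with a copy of the kept clock.

For each observed pair, the automaton guesses and tests the $6M$-class of the difference of the two time stamps. This compares no two future clocks. Within a step, it first tests the running timers and stops those that end. It then starts and tests the new ones, and finally performs the reset, if any. Thus $f+2$ future clocks suffice.

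The guesses form an infinite word over a finite alphabet, with one letter per step. Call this word *valid* if the following hold:

- the path is initial, fair and accepting, and every timer has a centre;
- the two sides of each constraint are joined by a finite chain of terms that the recorded classes show to be non-decreasing;
- if the constraint is strict, the recorded classes show some link of this chain to be strict.

A term is a position together with one of finitely many offsets. Lifetimes, constraints and links are first-order definable in the word of guesses. Reachability along links is definable in monadic second-order logic, and hence so is validity. By Büchi's theorem [13], every such property is recognized by a Büchi automaton. We use this automaton as the finite control, grouping the steps of each transition and recording whether the group visits an accepting state.

In an accepting run, all recorded classes are correct. The input therefore satisfies the constraints of the guessed path, and Lemma 3 applies. Conversely, for a word of the given language, Lemmas 3 and 6 provide a path and a schedule. Recording the true classes gives a valid word, since a non-decreasing chain with different ends has a strict link. ∎

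We claim no useful bound on the number of locations in Proposition 7.

## 4 Lower Bounds

**Overview of the argument.** We use languages that compare the fractional parts of time stamps. To verify such a comparison, an automaton must hold a date whose fractional part lies between the two. A prediction can serve two comparisons at once if it sits at their common endpoint. We will show that, in a plain GTA, this task cannot be handed from one prediction to another.

**Patterns.** A *pattern* is a sequence of distinct letters $\alpha_1\cdots\alpha_m$, together with *requirements* of the form $p_i\le p_j$. In this section $\tau_i$ is the time of the $i$-th letter, and $p_i=\tau_i-i$ is its *phase*. We identify letters with their positions. The language of the pattern consists of the non-Zeno words reading $\alpha_1\cdots\alpha_m\#^\omega$ that meet the requirements.

This language is definable in MITL with one-sided intervals. An untimed formula fixes the sequence of letters. For $i<j$, the requirements $p_i\le p_j$ and $p_j\le p_i$ are, respectively,
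$$\mathsf G(\alpha_i\to\mathsf F_{[j-i,\infty)}\,\alpha_j)\qquad\text{and}\qquad \mathsf G(\alpha_i\to\mathsf F_{[0,j-i]}\,\alpha_j).$$

In our patterns, the letters are partitioned into *gadgets*, and the requirements of each gadget form a chain. We fix a *sample* word as follows. Give the gadgets disjoint subintervals of $(0,1)$, and choose phases in these subintervals that increase strictly along each chain. Put the letters $\#$ at times $m+1,m+2,\dots$. No third letter then has its phase between the two phases of a requirement.

A *cut* is an integer time $k\le m$. It *separates* letters $i<j$ if $i<k\le j$. The *phase* of a date, or of a clock holding it, is its fractional part.

**Lemma 8.** *Let a GTA accept the language of such a pattern, and fix an accepting run on the sample. Consider a requirement between letters $i<j$, and let $J$ be the closed interval between $p_i$ and $p_j$.*

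1. *At every cut separating $i$ and $j$, some clock has its phase in $J$.*
2. *If the GTA is plain, there is a date $D$ with phase in $J$ such that, at every cut separating $i$ and $j$, a history clock holds $\tau_i$ or some clock holds $D$.*

*Proof.* For any open interval $J'$ with $J\subset J'\subset(0,1)$, there is an increasing bijection $\varphi$ of $\mathbb R$ such that:

- $\varphi(t+1)=\varphi(t)+1$ for all $t$;
- $\varphi$ fixes every number whose fractional part is outside $J'$;
- $\varphi$ moves $p_j$ strictly to the other side of $p_i$.

Applying $\varphi$ to two numbers preserves every comparison of their difference with an integer.

(1) Suppose that the claim fails at some cut. Choose $J'$ to avoid the phases of all clocks at that cut. Apply $\varphi$ to all times and finite dates after the cut. The configuration at the cut is unchanged, so the result is an accepting run. Its word violates the requirement, a contradiction.

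(2) If a history clock holds $\tau_i$ at every separating cut, take $D=\tau_i$. Otherwise, let $k$ be the first separating cut at which none does. No history clock holds $\tau_i$ afterwards. It suffices to find a prediction with phase in $J$ that is alive at both cuts $k$ and $j$.

Suppose there is none. Choose $J'$ to avoid the phases of the predictions alive at both cuts, and of the letters other than $i$ and $j$. Apply $\varphi$ to the time stamps after cut $j$, and to the dates of the predictions alive at some time after cut $j$. Leave everything else unchanged. Each condition for being a run compares two dates, possibly including the current time. We check that these conditions still hold.

Before cut $k$, no date involved has changed. Indeed, a prediction alive both before cut $k$ and after cut $j$ has its date fixed by $\varphi$.

Between the two cuts, plainness ensures that one of the two dates is $0$ or a time stamp. This time stamp is neither $\tau_i$ nor $\tau_j$, so it is fixed by $\varphi$. The comparison is therefore preserved, whether or not $\varphi$ is applied to the other date.

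After cut $j$, both dates are replaced by their images under $\varphi$. This includes time stamps from before cut $j$, since those still held are fixed by $\varphi$.

We again have an accepting run on a word that violates the requirement. ∎

### 4.1 The number of clocks

**Proposition 9.** *For all $h,f$, some pattern language is accepted by a diagonal-free GTA of type $(h,f)$, and every GTA of type $(h',f')$ accepting it, safe or not, satisfies*
$$h'+f'\ge h+f\qquad\text{and}\qquad h'+2f'\ge h+2f.$$

*Proof.* Take the pattern
$$a_1\cdots a_h\ \ l_1u_1\cdots l_fu_f\ \big|\ b_1\cdots b_h\ \ t_1\cdots t_f,$$
with gadgets $p_{a_k}\le p_{b_k}$ and $p_{l_k}\le p_{t_k}\le p_{u_k}$. A gadget of the first kind is checked by one history clock. For the second kind, release a future clock at $l_k$, test its bounds at $l_k$ and $u_k$, and test it for $0$ at $t_k$.

Consider the cut marked by the bar. By Lemma 8(1), the interval of each gadget contains the phase of a clock. This gives the first inequality.

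A gadget of the second kind needs a phase in $[p_{l_k},p_{t_k}]$ and a phase in $[p_{t_k},p_{u_k}]$. No history clock has phase $p_{t_k}$, since $t_k$ has not occurred yet. So the gadget uses a future clock or two history clocks. This gives the second inequality. ∎

The next pattern lets the automaton choose between spending an extra clock early and spending it late. By nesting, we make these expenses overlap.

**Proposition 10.** *For all $h,f$, some pattern language is accepted by a safe GTA of type $(h,f)$, and every safe GTA of type $(h',f')$ accepting it satisfies*
$$2h'+f'\ge2h+f\qquad\text{or}\qquad h'+f'\ge h+2f.$$

*Proof.* We may assume $h+f\ge1$. We define patterns $W(h,f)$ recursively. If $h=0$ or $f=0$, let
$$W(h,f)=a_1\cdots a_{h+f}\ \big|\ b_1\cdots b_{h+f},$$
with gadgets $p_{a_k}\le p_{b_k}$. Each gadget can be checked by one clock of either kind. Otherwise let
$$W(h,f)=u\ \ W(h-1,f)\ \ l\ v\ \ W(h,f-1)\ \ t,$$
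where the two blocks use disjoint letters, with the new gadget
$$p_l\le p_t\le p_u\le p_v.$$

To check this gadget, reset a history clock $y$ at $u$, and test $y\ge v-u$ at $v$. Release a future clock $x$ at $l$, test $-x\ge t-l$ and $y-x\le t-u$ there, and test $x=0$ at $t$. Clock $x$ is free during the first block, and clock $y$ is free during the second. By induction, type $(h,f)$ suffices. No two future clocks are compared, so the automaton is safe.

Now take a safe GTA of type $(h',f')$ for this language. Make it plain, and fix an accepting run on the sample. We descend through the recursion. At a gadget $u,l,v,t$, let $D$ be the date given by Lemma 8(2) for the requirement $p_t\le p_u$.

- *If the phase of $D$ is not $p_u$, enter the first block.* At any cut in this block, a history clock holds $\tau_u$ or some clock holds $D$. In the latter case, the requirement $p_u\le p_v$ needs another clock, with phase in $[p_u,p_v]$. So the gadget uses a history clock or two clocks.

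- *If the phase of $D$ is $p_u$, enter the second block.* At any cut in this block, some clock has phase $p_u$. The requirement $p_l\le p_t$ needs another clock, with phase in $[p_l,p_t]$. So the gadget uses two clocks.

Suppose that we reach a base pattern after entering $\lambda$ first blocks and $\mu$ second blocks. Then $\lambda=h$ or $\mu=f$. At the middle cut of the base pattern, its gadgets use at least $h+f-\lambda-\mu$ clocks.

Different gadgets use different clocks, because their intervals are disjoint. At most $h'$ gadgets use a history clock. Hence
$$h'+f'\ \ge\ (h+f-\lambda-\mu)+\lambda+\max(0,\lambda-h')+2\mu\ =\ h+f+\mu+\max(0,\lambda-h').$$
If $\lambda=h$, we obtain the first inequality. If $\mu=f$, we obtain the second. ∎

We can now put the constructions and the lower bounds together.

**Theorem 11.** *Every safe GTA of type $(h,f)$ is equivalent, over non-Zeno words, to some safe GTA of type $(h',f')$ if and only if both of the following hold:*

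1. *$h'+2f'\ge h+2f$;*
2. *$2h'+f'\ge2h+f$ or $h'+f'\ge h+2f$.*

*When a condition fails, there is a counterexample whose language is definable in MITL with one-sided intervals.*

*Proof.* Necessity and the last claim follow from Propositions 9 and 10.

For sufficiency, suppose first that $h'+f'\ge h+2f$. Proposition 4 gives a timed automaton with $h+2f$ clocks. By Lemma 5, we can turn $\min(f',h+2f)$ of them into future clocks, which leaves at most $h'$ history clocks.

Otherwise, $h'+2f'\ge h+2f$ and $2h'+f'\ge2h+f$. If $f'<f$, apply Proposition 4 with $g=f-f'$, noting that $h+2g\le h'$. If $h'<h$, apply Proposition 7 exactly $h-h'$ times, noting that $f+2(h-h')\le f'$. In the remaining case there is nothing to do. ∎

**Corollary 12.**

1. *Safe GTA accept the same languages as timed automata. For type $(h,f)$, the timed automaton needs exactly $h+2f$ clocks in the worst case.*
2. *Turning a safe GTA of type $(h,f)$ into a diagonal-free GTA needs exactly $h+f+\min(h,f)$ clocks in the worst case. So does turning it into a safe GTA without history clocks.*
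3. *Every diagonal-free GTA of type $(h,f)$ is equivalent to a diagonal-free GTA of type $(h',f')$ if and only if $h'+f'\ge h+f$ and $h'+2f'\ge h+2f$.*

*Proof.* Item 1 follows from Propositions 4 and 9. By Lemmas 2 and 5, diagonal-free GTA with $N$ clocks in total accept the same languages as safe GTA of type $(0,N)$. Item 2 is then Theorem 11 with $h'=0$. In item 3, necessity is Proposition 9. For sufficiency, use Proposition 4 if $f'\le f$, and Lemmas 2 and 5 otherwise. ∎

### 4.2 The number of locations

**Proposition 13.** *For $f,M\ge1$, there is a safe GTA of type $(0,f)$ with one location, $O(f^2M)$ letters and transitions, and constants at most $M$, such that every equivalent timed automaton has at least $f!\,M^f\ge(fM)^{f/2}$ locations.*

*Proof.* The clocks are $x_1,\dots,x_f$, and $x_0$ denotes the constant $0$. The only location is initial and accepting, with no initial restriction. For $0\le i\le f$, $1\le j\le f$ and $1\le c\le M$, a letter $(i,j,c)$ has guard $x_i-x_j=c$. A letter $e_j$ has program $x_j=0;\,[x_j]$. A letter $\#$ is always enabled.

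Take a permutation $\sigma$ of $\{1,\dots,f\}$ and a vector $c\in\{1,\dots,M\}^f$. Associate with them the prefix
$$(0,\sigma_1,c_1)(\sigma_1,\sigma_2,c_2)\cdots(\sigma_{f-1},\sigma_f,c_f),$$
read entirely at time $0$. Their suffix reads $e_{\sigma_k}$ at time $c_1+\dots+c_k$ for $k=1,\dots,f$, and then $\#$ at unit intervals.

A prefix determines all the dates. It is accepted with its own suffix, and with none of the others. In a timed automaton, all clocks are $0$ after any of these prefixes. If accepting runs for two different pairs $(\sigma,c)$ were in the same location at that point, we could exchange their suffixes. So these $f!\,M^f$ locations are distinct. ∎

## 5 Liveness Without Safety

A node of the *zone graph* consists of a location and the set of valuations reached by some path followed by a delay. For safe GTA without renamings, it is shown in [3] that a cycle of this graph can be iterated forever if it releases every future clock. One could hope that safety is needed only to make zone enumeration terminate. We show that without safety, no effective criterion works, even on the simplest zone graphs.

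In the proof, every error in a simulation consumes part of a finite budget. This idea is familiar from lossy counter machines [17]. The closest result that we know is Ben-Amram's undecidability of size-change termination with difference constraints [6].

**Theorem 14.** *Liveness is undecidable for GTA of type $(0,4)$, not required to be safe, even if consecutive transitions are exactly one time unit apart, every transition releases every clock, and all nodes of the zone graph have the same zone.*

*Proof.* Consider non-deterministic machines with two integer counters $c,d$. An instruction adds $\pm1$ to a counter, or tests a counter for zero. We first recall why reachability from $(q_0,0,0)$ to $(q_f,0,0)$ is undecidable.

Halting is undecidable for programs with one positive integer register, whose instructions multiply by a constant, or branch on divisibility by a constant and divide when possible [18, Section 14.2]. Their branches split into finitely many maps $ak+r\mapsto bk+s$, for $k\ge0$. To apply such a map to $c$, subtract $r$ from $c$, and then repeatedly subtract $a$ from $c$ and add $b$ to $d$. Test $c=0$, add $s$ to $d$, move $d$ back to $c$, and test $d=0$. On halting, decrement $c$ to zero.

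*An encoding by triples.* Represent the counters by a triple with $R_1-R_2=3c$ and $R_2-R_3=3d$, and translate the instructions as follows.

| Instruction | Operation on $(R_1,R_2,R_3)$ |
|---|---|
| add $\pm1$ to $c$ | add $\pm(2,-1,-1)$ |
| add $\pm1$ to $d$ | add $\pm(1,1,-2)$ |
| test $c=0$ | replace $R_1,R_2$ by their minimum |
| test $d=0$ | replace $R_2,R_3$ by their minimum |
| restart | replace all entries by their minimum |

The restart is a new transition from $q_f$ to $q_0$, and we may assume it is the only one leaving $q_f$. All these operations are monotone. They preserve $R_1+R_2+R_3$, except that taking the minimum of unequal entries decreases it.

*The automaton.* Use future clocks $x_1,x_2,x_3,z$, and write $r_i=-x_i$. Every release is followed by a test that the value is finite. For a non-empty $S\subseteq\{1,2,3\}$ and an integer $k$, the program
$$[z];\quad \bigwedge_{i\in S}x_i-z\le k;\quad [x_i]_{i\in S};\quad \bigwedge_{i\in S}z-x_i\le0$$
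gives the $r_i$ with $i\in S$ arbitrary values between $0$ and $k+\min_{j\in S}r_j$. Such programs implement every operation in the table, up to arbitrary losses.

The GTA has the control graph of the machine, with $q_f$ accepting. Its initial guard is
$$G:\qquad z=-1\quad\text{and}\quad -\infty<x_i\le-1\ \text{ for } i=1,2,3.$$
Each transition first tests $z=0$. It adds $1$ to each $r_i$, up to losses, to compensate for the delay. It then performs its operation, up to losses, releases $z$, and tests $G$.

Every transition ends in $G$. Starting from large enough $r_i$, it can produce every valuation satisfying $G$. Hence the only zone is the set of time successors of $G$.

*Correctness.* Suppose that the machine reaches $(q_f,0,0)$. Start with all $r_i$ equal to a large integer, and follow this computation without losses. The restart returns to the same triple, so the computation can be repeated forever.

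Conversely, take an accepting run. Start an integer triple with equal entries, at least as large as the initial $r_i$, and apply the operations of the run without losses. By monotonicity, $1\le r_i\le R_i$ after every transition. The sum $R_1+R_2+R_3$ is thus a non-increasing positive integer, and is eventually constant. Between two consecutive restarts after that point, the counters start at zero, pass every zero test correctly, and end at zero. This is the required computation of the machine. ∎

## 6 Conclusion

We have determined which combinations of history and future clocks can replace which others in safe GTA, over non-Zeno words and without silent transitions. Compared with timed automata, safe GTA can save a factor of two in clocks and a factor $(nM)^{\Theta(n)}$ in locations, and no more. This bounds the gain available to any translation of MITL into this model. For liveness, safety provides something that a finite zone graph does not.

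Two questions remain. Proposition 7 goes through Büchi's theorem, and we do not know how many locations that conversion needs. We also do not know whether Theorem 14 holds with three future clocks.

## References

1. S. Akshay, P. Contractor, P. Gastin, R. Govind, B. Srivathsan. TEMPORA: Efficient verification of metric temporal properties with past in pointwise semantics. arXiv:2510.14699, 2025.
2. S. Akshay, P. Gastin, R. Govind, A. R. Joshi, B. Srivathsan. A unified model for real-time systems: Symbolic techniques and implementation. CAV 2023. arXiv:2305.17824.
3. S. Akshay, P. Gastin, R. Govind, B. Srivathsan. MITL model checking via generalized timed automata and a new liveness algorithm. CONCUR 2024. arXiv:2407.08452.
4. S. Akshay, P. Gastin, S. N. Krishna. Analyzing timed systems using tree automata. *Logical Methods in Computer Science* 14(2), 2018.
5. R. Alur, L. Fix, T. A. Henzinger. Event-clock automata: A determinizable class of timed automata. *Theoretical Computer Science* 211, 1999.
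6. A. M. Ben-Amram. Size-change termination with difference constraints. *ACM TOPLAS* 30(3), 2008.
7. B. Bérard, A. Petit, V. Diekert, P. Gastin. Characterization of the expressive power of silent transitions in timed automata. *Fundamenta Informaticae* 36, 1998.
8. M. Bojańczyk, S. Lasota. A machine-independent characterization of timed languages. ICALP 2012.
9. P. Bouyer, C. Dufourd, E. Fleury, A. Petit. Updatable timed automata. *Theoretical Computer Science* 321, 2004.
10. P. Bouyer, B. Srivathsan, V. Vishwanath. A simple obligation to Metric Interval Temporal Logic. arXiv:2607.13598, 2026.
11. L. Bozzelli, A. Montanari, A. Peron. Complexity issues for timeline-based planning over dense time under future and minimal semantics. *Theoretical Computer Science* 901, 2022.
12. T. Brihaye, G. Geeraerts, H.-M. Ho, B. Monmege. MightyL: A compositional translation from MITL to timed automata. CAV 2017.
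13. J. R. Büchi. On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*, 1962.
14. L. Clemente, S. Lasota, R. Piórkowski. Determinisability of register and timed automata. *Logical Methods in Computer Science* 18(2), 2022.
15. T. A. Henzinger, P. W. Kopke, H. Wong-Toi. The expressive power of clocks. ICALP 1995.
16. H.-M. Ho, S. N. Krishna, K. Madnani, R. Majumdar, P. Pandya. MightyPPL: Verification of MITL with past and Pnueli modalities. arXiv:2510.01490, 2025.
17. R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297, 2003.
18. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
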